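# A SHORT PROOF OF THE SQUARE-ROOT LAW FOR THE UNIFORM PARTITION PRIOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

The uniform process is a prior distribution for random partitions in which a new observation gives weight one to each existing cluster and a fixed weight $\theta>0$ to a new cluster. Dicker and Jensen showed that the number of clusters $K_n$ among $n$ observations satisfies $\mathrm E(K_n)/\sqrt n\to\sqrt{2\theta}$. Their argument rests on a strong law for waiting times. We give a proof of a few lines that uses only the one-step prediction rule and Jensen's inequality. It also yields a finite-sample result: for every $\theta>0$ and every $n$, the expected number of clusters is at least $\sqrt{\theta^2+2\theta n}-\theta$ and exceeds this value by less than one.

**Keywords:** Uniform process, Random partitions, Prediction rules, Jensen's inequality

## 1 Introduction

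A nonparametric Bayesian clustering model lets the number of clusters grow with the data, at a rate that is set a priori by the distribution placed on partitions. The Dirichlet process (Ferguson, 1973) and the Pitman-Yor process (Pitman and Yor, 1997) both steer new observations towards clusters that are already large. The uniform process, used for DNA motif clustering by Qin *et al.* (2003), treats all existing clusters alike. Dicker and Jensen (2008, Theorem 3.1) proved that its expected number of clusters is asymptotic to $\sqrt{2\theta n}$, and the result appears again in Wallach *et al.* (2010).

The argument of Dicker and Jensen is the simplest complete proof that we know of. It writes the creation time of each cluster as a sum of independent geometric variables. Chebyshev's inequality, the Borel-Cantelli lemma and an interpolation give a strong law for these times, which is inverted to a strong law for the number of clusters. A second-moment identity is then found by evaluating the mean of a randomly stopped sum in two ways. Dominated convergence, Fatou's lemma and Jensen's inequality finish the proof.

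The number of clusters has also been studied as an urn scheme. It belongs to the triangular urns of Janson (2006, 2024), whose results include distributional and almost sure limits. The moment convergence theorem of Janson (2024) assumes a balanced urn, which this one is not. Closer to our approach is Monsellato (2011), who treats $\theta=1$ and computes the second moment by one-step conditioning, as we do. His formula for the mean, obtained by inverting an expected waiting time, is only an upper bound (see Section 4), so it does not supply the lower half of the limit.

This earlier work suggests two questions:

1. Can the growth of the mean be read directly from the prediction rule?
2. How accurate is the square-root approximation at a given sample size?

We answer both with one calculation, whose key step is to bound the mean from below by its own one-step recursion. After recalling the prediction rule (Section 2), we state our result (Section 3), examine it in finite samples (Section 4) and close with a short discussion. The proofs are in the appendices.

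## 2 The Uniform Prediction Rule

Fix $\theta>0$, and let $K_n$ be the number of clusters formed by the first $n$ observations, with $K_0=0$. Given the partition of these observations, the uniform prediction rule places observation $n+1$ in each existing cluster with probability $1/(K_n+\theta)$, and in a new cluster with the remaining probability. Thus $K_{n+1}-K_n$ is either 0 or 1, and

$$
\Pr(K_{n+1}=K_n+1\mid K_n)=\frac{\theta}{K_n+\theta},\qquad n\ge 0. \tag{1}
$$

We need no other property of the process.

## 3 Asymptotic Behaviour of the Number of Clusters

### 3.1 $\mathrm E(K_n)$ under the Dirichlet and Pitman-Yor rules

Under the Pitman-Yor rule with discount $0\le\alpha<1$, a new cluster appears with probability $(\theta+\alpha K_n)/(\theta+n)$. The case $\alpha=0$ is the Dirichlet process. This probability is affine in $K_n$, so taking expectations gives a closed recursion for $\mathrm E(K_n)$. Its solution has order $\log n$ for $\alpha=0$ and order $n^\alpha$ otherwise (Pitman, 2002).

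### 3.2 $\mathrm E(K_n)$ under the uniform rule

The probability (1) is not affine in $K_n$, and the recursion for the mean does not close. It is convex, however, so the recursion survives as an inequality. That inequality is enough for the following result.

**Theorem 3.1.** *Under the uniform prediction rule, for every $\theta>0$ and every integer $n\ge0$,*

$$
\sqrt{\theta^2+2\theta n}-\theta\;\le\;\mathrm E(K_n)\;<\;\sqrt{\theta^2+2\theta n}-\theta+1. \tag{2}
$$

*In particular, for each fixed $\theta>0$,*

$$
\frac{\mathrm E(K_n)}{\sqrt n}\to\sqrt{2\theta}\qquad\text{as } n\to\infty. \tag{3}
$$

The proof is in Appendix A, and (3) is the theorem of Dicker and Jensen. The idea is to track the square of $K_n+\theta$ in two ways. The square of its mean gains at least $2\theta$ per observation. The mean of its square gains $2\theta$ plus the probability of a new cluster. Since the first quantity never exceeds the second, it is trapped in a narrow interval.

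The strong law that Dicker and Jensen prove on the way to (3) now follows as a consequence, as we show in Appendix B.

**Corollary 3.2.** *Under the uniform prediction rule with fixed $\theta>0$, we have $\mathrm{Var}(K_n)\le\mathrm E(K_n)$ for every $n$, and $K_n/\sqrt n\to\sqrt{2\theta}$ in mean square and almost surely.*

## 4 Comparisons in Finite Samples

The bounds (2) show that the square-root approximation can be poor when $\theta$ is large. For $\theta=100$ and $n=1000$ they give $358.2<\mathrm E(K_n)<359.3$, whereas $\sqrt{2\theta n}\approx447.2$.

Neither side of (2) can be improved by a constant that is independent of $\theta$ and $n$. Indeed $K_1=1$, so at $n=1$ the mean exceeds its lower bound by $1+\theta-\sqrt{\theta^2+2\theta}$. This tends to 1 as $\theta\to0$ and to 0 as $\theta\to\infty$.

For $\theta=1$, equation (11) of Monsellato (2011) states that $\mathrm E(K_n)=(\sqrt{1+8n}-1)/2$. Equality fails at $n=2$, where the mean is $3/2$. The expression is a valid upper bound, because identity (6) below becomes $\mathrm E(K_n^2)+\mathrm E(K_n)=2n$ when $\theta=1$, and $(\mathrm EK_n)^2\le \mathrm E(K_n^2)$.

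## 5 Discussion

We have derived the square-root law for the uniform process, with an explicit error bound, from two one-step recursions. The proof of Theorem 3.1 needs no waiting times, stopping times, almost sure convergence or interchange of limit and expectation.

Several of its ingredients are known. Identity (6) is equivalent to equation (23) of Dicker and Jensen (2008), who also obtain their upper bound from $(\mathrm EK_n)^2\le\mathrm E(K_n^2)$. Deriving such an identity by one-step conditioning is standard, and Monsellato (2011) does so for $\theta=1$. Squaring a recursion of the form $x_{n+1}=x_n+\theta/x_n$ is a familiar textbook device. The principle that a decreasing drift limits fluctuations, which lies behind the variance bound in Corollary 3.2, is that of the centering sequences of McDiarmid (1997), and Monsellato applies it to this chain.

Our contribution is the use of inequality (4) in place of the entire strong-law argument, together with the resulting two-sided bound (2). We have not addressed the separate conjecture of Dicker and Jensen on the expected number of clusters of a given size.

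## A Proof of Theorem 3.1

Write

$$
Y_n=K_n+\theta,\qquad m_n=\mathrm E(Y_n),\qquad s_n=\sqrt{\theta^2+2\theta n}.
$$

All expectations below are finite, since $\theta\le Y_n\le\theta+n$. By (1), the increment $\xi_n=K_{n+1}-K_n$ is 0 or 1, and $\mathrm E(\xi_n\mid Y_n)=\theta/Y_n$.

*The square of the mean.* Jensen's inequality for the convex function $y\mapsto\theta/y$ on $(0,\infty)$ gives

$$
m_{n+1}=m_n+\mathrm E\left(\frac{\theta}{Y_n}\right)\ge m_n+\frac{\theta}{m_n}. \tag{4}
$$

Squaring gives $m_{n+1}^2\ge m_n^2+2\theta$. Since $m_0=\theta$, it follows that

$$
m_n^2\ge s_n^2. \tag{5}
$$

*The mean of the square.* Because $\mathrm E(Y_n\xi_n)=\theta$ and $\xi_n^2=\xi_n$, expanding $(Y_n+\xi_n)^2$ gives $\mathrm E(Y_{n+1}^2)=\mathrm E(Y_n^2)+2\theta+\mathrm E(\xi_n)$. Summing, with $Y_0=\theta$ and $\xi_0+\dots+\xi_{n-1}=K_n$, we obtain

$$
\mathrm E(Y_n^2)=s_n^2+\mathrm E(K_n). \tag{6}
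$$

*Comparison.* From (5), (6) and $m_n^2\le\mathrm E(Y_n^2)$,

$$
0\le m_n-s_n=\frac{m_n^2-s_n^2}{m_n+s_n}\le\frac{\mathrm E(K_n)}{m_n+s_n}<1,
$$

where the last step uses $\mathrm E(K_n)=m_n-\theta<m_n$. This is (2), and dividing (2) by $\sqrt n$ gives (3). $\square$

## B Proof of Corollary 3.2

Subtracting (5) from (6) gives

$$
\mathrm{Var}(K_n)=\mathrm E(Y_n^2)-m_n^2\le\mathrm E(K_n).
$$

Hence $\mathrm{Var}(K_n/\sqrt n)=O(n^{-1/2})$ by (3). Together with (3), this proves convergence in mean square.

For almost sure convergence we use the usual subsequence argument, as Dicker and Jensen do for their waiting times. Along $n=k^4$ the variances are $O(k^{-2})$, so the series

$$
\sum_{k\ge1}\left(\frac{K_{k^4}-\mathrm E(K_{k^4})}{k^2}\right)^2
$$

has finite expectation. Its terms therefore tend to zero almost surely, and (3) gives $K_{k^4}/k^2\to\sqrt{2\theta}$ almost surely. Since $K_n$ is nondecreasing, for $k^4\le n<(k+1)^4$ we have

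$$
\frac{K_{k^4}}{(k+1)^2}\le\frac{K_n}{\sqrt n}\le\frac{K_{(k+1)^4}}{k^2}.
$$

Both outer terms tend to $\sqrt{2\theta}$ almost surely. $\square$
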